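# PAPERFOLDING BACKPROPAGATION: EXACT GRADIENTS OF LINEAR AND RELU LOOPS WITHOUT A STORED TRAJECTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backpropagation through m applications of a shared module needs the forward states in reverse order. When the module is dissipative, the standard options are to truncate the gradient, to recompute states in superlinear time, or to reverse the dynamics and lose precision exponentially fast. We show that a linear loop forces none of these choices. For every transition matrix, including singular and non-normal ones, the exact gradient can be computed from five state vectors with 3m matrix–vector products. The method allows arbitrary inputs and readout losses. For power-bounded matrices, it needs only O(log m) additional bits of precision. The idea is to change basis along the time axis, so that states and adjoints both obey backward three-term recurrences with paperfolding signs. We prove that no periodic reversible scheme has this stability. For ReLU loops, the method gives exact gradients with memory governed by the number of unsettled gates instead of the depth. For smooth hierarchical loops that converge at rate q, it gives gradient error $O(mq^{m+\sqrt m})$ with depth-independent memory and O(m) module calls. This removes, without data moments, the term of order $mq^m$ that can reverse a truncated gradient.

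## 1 INTRODUCTION

Looped networks gain depth by applying one module many times, and they are commonly trained by differentiating only the last few applications (Geiping et al., 2025; Wang et al., 2025). Anonymous (2027) showed that the resulting update can be almost opposite to the full gradient. In their normalized model, each of the m omitted visits contributes a term of the same size $2^{-m}$, so no short window captures the sum. They cancel its leading part with a formula derived from that model and its data moments. Their analysis raises a general question: can the omitted sum itself be computed at the cost of truncation?

The difficulty is already present for a linear module. With states $x_{t+1}=Ax_t$ and adjoints $\lambda_t=A^\top\lambda_{t+1}$, the gradient with respect to $A$ is

$$\mathcal G=\sum_{t=0}^{m-1}\lambda_{t+1}x_t^\top. \tag{1}$$

The two factors are generated in opposite orders. Optimal checkpointing with a fixed number s of stored states takes $\Theta(m^{1+1/s})$ steps, and it needs $m^{\Omega(1)}$ states to run in linear time (Griewank, 1992; Griewank & Walther, 2000). Running the states backward requires $A^{-1}$, which may not exist and which amplifies every mode that $A$ damps. The same obstacle is well known in seismic inversion with attenuation (Komatitsch et al., 2016; Yang et al., 2016).

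Our starting point is that (1) does not require the individual states. The sum is unchanged if we mix the states across time by an invertible matrix and mix the adjoints by its inverse transpose. Because the weights are shared, this mixing commutes with $A$. We choose a mixing for which the new states can be generated backward using $A$ itself. The choice must also be well conditioned for eigenvalues anywhere in the unit disk. We obtain it from polynomials that Chandler-Wilde et al. (2011) studied in the spectral theory of random hopping matrices.

There are three results. ♠ **Exact and stable gradients.** Every linear loop can be differentiated exactly with five vectors and a linear number of module calls. For power-bounded matrices, rounding errors grow at most polynomially (Theorems 3.2 and 3.3). ♥ **Necessity of aperiodicity.** Every nontrivial periodic reversible scheme is exponentially ill-conditioned at almost every complex eigenvalue (Proposition 3.4). ♣ **Nonlinear loops.** The method is exact for ReLU loops once the unsettled gates are recorded. For smooth convergent loops, its error is $o(q^m)$, below the scale of the forward transient (Theorems 4.1 and 4.2).

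Table 1: Matrix-free differentiation of a general dissipative linear loop.

| Backward rule | State vectors | Module calls | Gradient |
|---|---|---|---|
| Store all states | m | O(m) | exact |
| Truncate to a fixed window | O(1) | O(m) | biased |
| Fixed number s of checkpoints | O(s) | $\Theta(m^{1+1/s})$ | exact |
| Bisection checkpointing | O(log m) | O(m log m) | exact |
| Reverse the dynamics | O(1) | O(m), with $A^{-1}$ | exponentially unstable |
| **Folded pass** | **5** | **O(m)** | **exact, O(log m) extra bits** |

## 2 Preliminaries

### 2.1 Forward computation and objective

A *linear loop* of depth $m\ge1$ has states in $\mathbb R^d$ given by

$$x_{t+1}=Ax_t+b_t,\qquad b_t=b+Ur_t,\qquad 0\le t<m. \tag{2}$$

The loss is a differentiable function of $x_m$ and of the readouts $Vx_t$ for $t<m$. The inputs $r_t$ and the readouts have $w$ channels, and we call them the *data*. A looped network with constant input injection and a terminal loss has $w=0$.

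### 2.2 Gradients and cost

Let $\lambda_m$ and $s_t$ be the partial gradients of the loss with respect to $x_m$ and the t-th readout. The adjoints satisfy

$$\lambda_t=A^\top\lambda_{t+1}+c_t,\qquad c_t=V^\top s_t. \tag{3}$$

The gradients with respect to $A$ and $x_0$ are (1) and $\lambda_0$.

We work matrix-free. A *module call* is a product with $A$, a product with $A^\top$, or a *pairing*. A pairing adds $\nabla_\theta\langle\mu,A(\theta)u\rangle$ to the gradient accumulator for given vectors $\mu$ and $u$. A call includes the corresponding operations with $b$, $U$ and $V$. Memory counts the vectors kept between calls. It excludes the parameters, the accumulator, the data and the workspace of one call, all of which truncation also needs.

### 2.3 Paperfolding polynomials

The regular paperfolding sequence is defined by $f_0=1$, $f_{2n}=f_n$ and $f_{2n+1}=(-1)^n$. Set $\beta_n=f_{n-1}f_n\in\{\pm1\}$ and

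$$P_0=0,\qquad P_1=1,\qquad zP_n=P_{n+1}+\beta_nP_{n-1}\quad(n\ge1). \tag{4}$$

Then $P_n$ is monic of degree $n-1$. Define the basis changes $L$ and $M$ by

$$P_n(z)=\sum_{t\ge0}L_{n,t}z^t,\qquad z^t=\sum_{n\ge1}M_{t,n}P_n(z).$$

Their entries all lie in $\{0,\pm1\}$ (Appendix A.1). For sequences of vectors, we write

$$\xi^\sharp_n=\sum_{t<n}L_{n,t}\,\xi_t,\qquad \eta^\flat_n=\sum_{t<m}M_{t,n}\,\eta_t.$$

Since $\xi_t=\sum_nM_{t,n}\xi_n^\sharp$, any two sequences satisfy

$$\sum_{t=0}^{m-1}\eta_t\xi_t^\top=\sum_{n=1}^{m}\eta^\flat_n(\xi_n^\sharp)^\top. \tag{5}$$

### 2.4 Hierarchical loops

We use the schedule of Anonymous (2027). Each of $C$ cycles runs a low-level group $x_{t+1}=\mathcal L(x_t,\zeta)$ for m visits and then updates the high state. Here $\zeta=(\theta_L,h)$ collects the low parameters and the current high state. We write $g_{\mathrm F,m}$ for the full gradient of the depth-m objective. The smooth case uses the following condition.

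**Assumption 2.1 (Geometric convergence).** There are constants $K_0$ and $q\in(0,1)$, common to all depths and samples, with these properties. Each low group, continued indefinitely, has a fixed point $e$ whose Jacobian $A=D_x\mathcal L(e,\zeta)$ satisfies

$$\|x_t-e\|\le K_0q^t,\qquad\|A^t\|\le K_0q^t\qquad(t\ge0).$$

The map $\mathcal L$ is $C^3$ near the segments $[e,x_t]\times\{\zeta\}$, and its derivatives of orders one to three are bounded by $K_0$ on them. Along the forward pass, the other modules and the loss have first derivatives bounded by $K_0$.

## 3 Exact Gradients from Five Vectors

We first rewrite the state and adjoint equations in the paperfolding basis. This gives the algorithm and its cost. We then bound its rounding errors and show why the signs cannot be periodic.

### 3.1 A change of basis in time

**Proposition 3.1 (Folded recurrences).** *Put $u_n=x_n^\sharp$ for $0\le n\le m+1$. Put $\mu_n=\sum_{t<m}M_{t,n}\lambda_{t+1}$ for $n\ge1$, and $\mu_0=\lambda_0$. Then $\mu_m=\lambda_m$, $\mu_{m+1}=0$, and for $1\le n\le m$,*

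$$u_{n-1}=\beta_n\big(Au_n+b_n^\sharp-u_{n+1}\big), \tag{6}$$

$$\mu_{n-1}=A^\top\mu_n+c_n^\flat+M_{m,n}\lambda_m-\beta_{n+1}\mu_{n+1}. \tag{7}$$

*Moreover,*

$$\mathcal G=\sum_{n=1}^m\mu_nu_n^\top. \tag{8}$$

Both recurrences run from $n=m$ downward, and neither inverts anything. The proof is in Appendix A.2.

### 3.2 Constant memory without exponential error growth

The proposition defines the **folded pass**.

1. Run (2) unchanged, and accumulate the two signed sums $u_m=\sum_tL_{m,t}x_t$ and $u_{m+1}=\sum_tL_{m+1,t}x_t$.
2. Evaluate $\lambda_m$ and the $s_t$. Transform $r$ into $r^\sharp$ and $s$ into $s^\flat$ in place. Set $\mu_m=\lambda_m$ and $\mu_{m+1}=0$.
3. For $n=m,\dots,1$, pair $\mu_n$ with $u_n$. Then apply (6) and (7) with $b_n^\sharp=P_n(1)b+Ur_n^\sharp$ and $c_n^\flat=V^\top s_n^\flat$.

**Theorem 3.2 (Exact gradients in constant memory).** *For every matrix $A$ and every depth m, the folded pass computes the exact gradient with respect to $x_0$ and the parameters of $A,b,U,V$. Including the forward pass, it uses 2m products with $A$, m products with $A^\top$, and m pairings. It keeps five vectors in $\mathbb R^d$ and O(1) words of O(log m) bits.*

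*The remaining work is O(1) vector additions and O(log m) word operations per step, together with $O(wm\log m)$ scalar additions on the data.*

Any three-term recurrence with nonzero coefficients gives a version of Proposition 3.1 in exact arithmetic. The paperfolding signs matter because they also control rounding. Fix any norm on states and its dual norm $\|\cdot\|_*$ on adjoints. Let

$$K=\max_{0\le t\le m}\|A^t\|,\qquad X\ge\max_t\|x_t\|,\qquad Y\ge\max_t\|\lambda_t\|_*.$$

**Theorem 3.3 (Polynomial error growth).** *Suppose that each evaluation of (2) and (6), and each addition of a state in Step 1, incurs an arbitrary error of norm at most $\varepsilon X$. Suppose that each evaluation of (7) incurs an error of norm at most $\varepsilon Y$. If $\tau:=300Km^5\varepsilon\le1$, then the computed vectors satisfy*

$$\Big|\sum_{n=1}^m\hat\mu_n^\top E\,\hat u_n-\langle\mathcal G,E\rangle\Big|\le\tau XY\|E\|\qquad\text{for every matrix }E. \tag{9}$$

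*In addition, $\|\hat\mu_0-\lambda_0\|_*\le\tau Y$, $\|\hat u_n\|\le4mX$ and $\|\hat\mu_n\|_*\le2mY$.*

The bound involves no dimension, spectral gap, smallest singular value or eigenvector condition number. It has $K=1$ whenever $A$ is nonexpansive in the chosen norm. This includes slowly converging loops, for which truncation is least accurate. The computed vectors exceed the original ones by at most a factor O(m). Accuracy $\tau$ therefore needs $\log_2(1/\tau)+O(\log(Km))$ bits per entry, apart from the digits lost inside a single module call.

The key estimate concerns the response of (6) to one error. This response is a polynomial in $A$, and the sum of its absolute coefficients is $O(m^{1.39})$. The self-similarity of the signs gives two solutions of (4) with small coefficients. Their Wronskian is a monomial, so dividing by it does not enlarge any coefficient. Appendices A.2 and A.3 prove the two theorems.

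### 3.3 Why the signs cannot be periodic

A *periodic reversible scheme* keeps s state vectors and repeats a fixed block of linear combinations and products with $A$. Another such block undoes it. The block therefore acts as $T(A)$, where $T(z)\in\mathbb R[z]^{s\times s}$ has a polynomial inverse. We call the scheme *nontrivial* if the degrees of $T(z)^n$ are unbounded. This is necessary for it to reach arbitrarily high powers of $A$.

**Proposition 3.4 (Periodic schemes are unstable).** *For every nontrivial periodic reversible scheme and almost every $z\in\mathbb C$, there is $\gamma>1$ such that every matrix $A$ with eigenvalue $z$ satisfies*

$$\|T(A)^n\|\,\|T(A)^{-n}\|\ge\gamma^n\qquad(n\ge1).$$

Each such scheme thus fails on real $2\times2$ matrices of arbitrarily small norm. The class includes momentum iterations, the Chebyshev recurrence, and the linear case of the reversible equilibrium solver of McCallum et al. (2025). It also includes (4) with any periodic choice of signs. Appendix A.4 gives the proof.

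## 4 Which Nonlinear Loops Can Be Folded?

Theorem 3.2 permits arbitrary sources $b_t$ and $c_t$. We can therefore treat the departure of a module from linearity as a source. We record this departure when it is sparse, and we bound it when it is small.

### 4.1 Exact gradients from the unsettled gates

Consider a module of any internal depth built from affine maps and scalar activations. It can be written as

$$a=Vx+Zy+p,\qquad y_i=\sigma_i(a_i),\qquad\mathcal L(x,\zeta)=Wx+Uy+b, \tag{10}$$

where $Z$ is strictly lower triangular and all coefficients are differentiable in $\zeta$. Choose a reference slope $\gamma_i$ for each unit, and put $\psi_i(a)=\sigma_i(a)-\gamma_ia$. Call a pair $(t,i)$ an *event* if $\psi_i$ or $\psi_i'$ is nonzero at the preactivation $a_{t,i}$ of visit t. Let $D$ be the number of events.

**Theorem 4.1 (Memory proportional to events).** *Suppose each $\sigma_i$ is differentiable at the visited preactivations. The exact gradient of $\langle\lambda_m,x_m\rangle$ with respect to $(x_0,\zeta)$ can be computed with O(m) module calls and $O(m(D+1)\log m)$ further scalar operations. The memory is O(1) copies of the activations of one visit and $O(D+1)$ words.*

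*For ReLU or leaky-ReLU units, take the slopes of the last visit as reference. If the sign of $a_{t,i}$ is constant for $t\ge t_i$, then $D\le\sum_it_i$ for every m.*

In particular, the memory is bounded independently of depth whenever the loop converges to a state with nonzero preactivations. Applying the theorem to each low group of a hierarchical loop returns $g_{\mathrm F,m}$ itself, so no gradient reversal occurs. This covers the residual family of Anonymous (2027, Appendix B.6).

The same construction handles $w$ smooth units attached to a large linear state. It then stores $O(d+wm)$ numbers in place of $dm$, with $O(wm\log m)$ further scalar operations. In both cases, Theorem 3.3 applies to the folded sweep with the recorded sources as data. The proof is in Appendix B.1.

### 4.2 Removing the leading omitted term for smooth modules

For a smooth convergent loop, equilibrium differentiation has error $O(mq^m)$ relative to the depth-m gradient (Grazzi et al., 2020). Anonymous (2027, Proposition 3.1) showed that this order is attained. The leading term has the form (1), with $A$ equal to the equilibrium Jacobian. We compute it with a folded pass and treat a short initial segment exactly. A module call may now also be a Jacobian–vector or Hessian–vector product of $\mathcal L$.

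**Theorem 4.2 (A general correction).** *Under Assumption 2.1, for each $0\le k<m$ there is a backward rule that keeps O(C) state vectors, makes $O(C(m+k^2))$ module calls, and in exact arithmetic returns $g_{k,m}$ with*

$$\|g_{k,m}-g_{\mathrm F,m}\|\le K_1\,m\,q^{m+k}. \tag{11}$$

*The constant $K_1$ depends only on $K_0$, $C$ and $q$, and is uniform for $q$ in compact subsets of $(0,1)$. Hence $\langle g_{k,m},g_{\mathrm F,m}\rangle>0$ whenever $\|g_{\mathrm F,m}\|>K_1mq^{m+k}$.*

The choice $k=\lceil\sqrt m\rceil$ keeps the number of calls linear in m. The rule needs no data moments and no knowledge of a critical set. For comparison, we evaluate it in the model where reversal was identified.

**Corollary 4.3 (A smaller non-descent region).** *Take the normalized model, neighborhood and initialization density of Anonymous (2027, Theorem 3.2), and let $k=\lceil\sqrt m\rceil$. Then*

$$\Pr\{\langle g_{k,m},g_{\mathrm F,m}\rangle\le0\}=O\big(m^5\,2^{-5m-5\sqrt m}\big).$$

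In that model, truncation ascends with probability $\Theta(m^52^{-5m})$, and the bound for the moment-based correction is $O(2^{-5m})$. The model has only eight parameters, so it serves as a calibration; the call count and the constant in Theorem 4.2 do not depend on dimension. Appendices B.2 and B.3 contain the proofs.

## 5 Worked Examples

### 5.1 Depth seven

For $m=7$, the forward pass keeps $u_8=x_7$ and $u_7=x_6+x_4-x_0$. Table 2 lists the pairs that (6) and (7) then produce. The cross terms cancel in (8). For example, the coefficient of $x_2^\top$ is $(\lambda_5-\lambda_7)+(\lambda_3-\lambda_5+\lambda_7)=\lambda_3$.

Table 2: The folded pass at depth seven.

| $n$ | $\beta_n$ | $u_n$ | $\mu_n$ |
|---|---|---|---|
| 7 | + | $x_6+x_4-x_0$ | $\lambda_7$ |
| 6 | − | $x_5-x_1$ | $\lambda_6$ |
| 5 | + | $x_4+x_2-x_0$ | $\lambda_5-\lambda_7$ |
| 4 | − | $x_3$ | $\lambda_4$ |
| 3 | − | $x_2-x_0$ | $\lambda_3-\lambda_5+\lambda_7$ |
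| 2 | + | $x_1$ | $\lambda_2+\lambda_6$ |
| 1 | + | $x_0$ | $\lambda_1+\lambda_3+\lambda_7$ |

### 5.2 A loop in which every visit matters

On $\mathbb R^m$, let $Ae_i=qe_{i+1}$ for $i<m$ and $Ae_m=0$, where $0<q\le1$. Take $x_0=e_1$, $\lambda_m=e_m$ and no sources. The final state is zero, so the trajectory cannot be recovered from it. Every visit contributes equally, and $\mathcal G=q^{m-1}I$.

A matrix $E$ of rank k has $\operatorname{tr}E\le\sqrt k\|E\|_F$. Any rule that sums k pairings therefore has cosine at most $\sqrt{k/m}$ with $\mathcal G$. The m pairings of Theorem 3.2 are thus optimal. Theorem 3.3 applies here with $K=1$.

## 6 Related Work

**Truncation and equilibrium differentiation.** Truncated backpropagation (Williams & Peng, 1990) and implicit differentiation (Bai et al., 2019) have depth-independent memory, but they do not return the finite-depth gradient. Shalev Merin (2026) and Xiong et al. (2026) study the effect of truncation in looped Transformers. Anonymous (2027) identified the equal contribution of all omitted visits and wrote the derivative of an affine tail in the form (1). Those two observations motivated this work.

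**Checkpointing and reversal.** Binomial checkpointing is optimal among schedules that store and recompute states (Griewank & Walther, 2000), and it is used for linear wave equations (Symes, 2007). The folded pass lies outside that class because it stores sums of states and does not reconstruct the trajectory. Reversible networks change the architecture (Gomez et al., 2017; McCallum et al., 2025). Exact reversal of dissipative updates stores the lost bits, whose number grows linearly with depth (Maclaurin et al., 2015; MacKay et al., 2018).

The closest algorithms reverse a Chebyshev recurrence for a symmetric matrix (Barros & Kato, 2013; Peng et al., 2025). They rely on a real spectrum, which is an exceptional set in Proposition 3.4. Forward-mode methods are efficient for diagonal recurrences (Zucchet et al., 2023), and Krylov approximations of (1) work with a stored basis (Kandolf et al., 2021). To our knowledge, no earlier matrix-free method for general power-bounded $A$ is exact and stable with constant memory and O(m) calls.

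**Paperfolding and other ingredients.** The polynomials (4) and the fact that their coefficients lie in $\{0,\pm1\}$ are due to Chandler-Wilde et al. (2011, Proposition 2.1). The doubling map of Appendix A.1 appears in Chandler-Wilde & Davies (2012). Closely related polynomials and inverse pairs of triangular matrices arise from folded continued fractions (Allouche et al., 1996; Bacher, 2004). Recurrence (7) is of the type introduced by Clenshaw (1955), and (10) is a variant of the abs-normal form (Griewank, 2013). Our contribution is the use of this basis for differentiation, its error analysis, and the consequences for nonlinear loops.

## 7 Conclusion

For linear loops, weight sharing removes the tradeoff between time and memory in backpropagation. Two signed sums of the states suffice for the exact gradient, even when the dynamics erase information, and the cost in precision is logarithmic. For ReLU loops, only the unsettled gates must be stored.

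Two limitations remain. For general smooth modules, such as attention with normalization, our guarantee is approximate and requires convergence. We also report no numerical experiments, and the exponent five in Theorem 3.3 is a worst-case bound that we have not optimized.

# Appendices

## A Proofs for Linear Loops

For a polynomial $v$, let $\|v\|_1$ be the sum of the absolute values of its coefficients. Let $N=2^\kappa$ be the least power of two exceeding m, so that $m<N\le2m$. Put $\varphi=(1+\sqrt5)/2$ and $S=\varphi^\kappa\le N$. A *solution on* $[0,J]$ is a sequence of polynomials $v_0,\dots,v_J$ with $zv_n=v_{n+1}+\beta_nv_{n-1}$ for $1\le n<J$.

### A.1 Doubling and the basis changes

For $n\ge1$, the definition of $f$ gives

$$\beta_{2n}+\beta_{2n+1}=f_{2n}(f_{2n-1}+f_{2n+1})=0,\qquad\beta_{2n-1}\beta_{2n}=f_{2n-2}f_{2n}=\beta_n. \tag{12}$$

**Lemma A.1 (Doubling).** *If $v$ is a solution on $[0,J]$, then*

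$$v'_{2n}(z)=z\,v_n(z^2),\qquad v'_{2n+1}(z)=v_{n+1}(z^2)+\beta_{2n+1}v_n(z^2)$$

*defines a solution on $[0,2J]$.*

*Proof.* At an odd index, $zv'_{2n+1}=v'_{2n+2}+\beta_{2n+1}v'_{2n}$ by definition. At an even index $2n$ with $1\le n<J$,

$$v'_{2n+1}+\beta_{2n}v'_{2n-1}=\big[v_{n+1}+(\beta_{2n+1}+\beta_{2n})v_n+\beta_{2n}\beta_{2n-1}v_{n-1}\big](z^2).$$

By (12), this equals $z^2v_n(z^2)=zv'_{2n}$. □

Doubling preserves the initial values $(v_0,v_1)=(0,1)$. Hence

$$P_{2n}(z)=zP_n(z^2),\qquad P_{2n+1}(z)=P_{n+1}(z^2)+\beta_{2n+1}P_n(z^2). \tag{13}$$

**Lemma A.2 (Basis changes).**

1. *All entries of $L$ and $M$ lie in $\{0,\pm1\}$. An entry with indices at most $m+1$ can be computed with O(log m) operations on O(1) words.*
2. *$\sum_{t<m}\sum_n|M_{t,n}|\le3^\kappa/2$.*
3. *The transforms $\sharp$ and $\flat$ of m scalars can be applied in place with $O(m\log m)$ additions.*

*Proof.* The polynomial $P_n$ has the parity of $n-1$. Thus $L_{n,t}$ and $M_{t,n}$ vanish unless $n-t$ is odd. In particular, the two terms of $P_{2n+1}$ in (13) have disjoint supports. Substituting $z^2$ in the definition of $M$ and using (13) and (4) gives

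$$z^{2t+1}=\sum_nM_{t,n}P_{2n},\qquad z^{2t+2}=\sum_nM_{t,n}\big(P_{2n+1}+\beta_{2n}P_{2n-1}\big). \tag{14}$$

The contributing indices n have a common parity, so no basis element occurs twice. By (13) and (14), each entry beyond $L_{1,0}=M_{0,1}=1$ is zero or a signed copy of one entry whose indices are about half as large. The sign $f_n$ is determined by the bit to the left of the lowest set bit of n. This proves (1).

Let $\operatorname{nz}(j)$ count the nonzero entries in row $t=j-1$ of $M$. Then $\operatorname{nz}(1)=1$, and (14) gives $\operatorname{nz}(2j)=\operatorname{nz}(j)$ and $\operatorname{nz}(2j+1)=2\operatorname{nz}(j)$. The sum over $2^i\le j<2^{i+1}$ is therefore $3^i$. Summing over $i<\kappa$ proves (2).

For (3), split $\xi$ into its even and odd subsequences. Equation (13) gives

$$\xi^\sharp_{2n}=(\xi^{\rm odd})^\sharp_n,\qquad\xi^\sharp_{2n+1}=(\xi^{\rm even})^\sharp_{n+1}+\beta_{2n+1}(\xi^{\rm even})^\sharp_n.$$

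Transform both subsequences in place, and then update the even positions in decreasing order. Position t then holds $\xi^\sharp_{t+1}$. The recursion can be run level by level with O(1) counters. It factors $\sharp$ into $O(m\log m)$ elementary matrices, each of which adds one entry to another with a sign. The map $\flat$ is the inverse transpose of $\sharp$, so it has a factorization of the same kind. □

### A.2 Proofs of Proposition 3.1 and Theorem 3.2

Apply the linear map $z^t\mapsto x_t$ to (4). For $1\le n\le m$, we obtain

$$u_{n+1}+\beta_nu_{n-1}=\sum_tL_{n,t}x_{t+1}=Au_n+b_n^\sharp.$$

Since $\beta_n^2=1$, this is (6). Equation (8) is (5) with $\eta_t=\lambda_{t+1}$ and $\xi_t=x_t$. The values of $\mu_m$ and $\mu_{m+1}$ follow because $M_{t,t+1}=1$ and $M_{t,n}=0$ for $n>t+1$.

Set $M_{t,0}=0$. Multiplying the definition of $M$ by $z$ gives $M_{t+1,n}=M_{t,n-1}+\beta_{n+1}M_{t,n+1}$ for $n\ge1$. Multiply this by $\lambda_{t+1}$ and sum over $t<m$:

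$$\sum_{t=1}^{m}M_{t,n}\lambda_t=\mathbf 1_{n\ge2}\,\mu_{n-1}+\beta_{n+1}\mu_{n+1}.$$

Add $M_{0,n}\lambda_0=\mathbf 1_{n=1}\mu_0$ to both sides and use (3):

$$\mu_{n-1}+\beta_{n+1}\mu_{n+1}=M_{m,n}\lambda_m+\sum_{t<m}M_{t,n}(A^\top\lambda_{t+1}+c_t)=M_{m,n}\lambda_m+A^\top\mu_n+c_n^\flat.$$

This is (7), and Proposition 3.1 follows.

The folded pass therefore produces $\mathcal G$ and $\lambda_0$. By (5), the gradients with respect to $b$, $U$ and $V$ are

$$\sum_nP_n(1)\mu_n,\qquad\sum_n\mu_n(r_n^\sharp)^\top,\qquad\sum_ns_n^\flat u_n^\top,$$

and the same sweep accumulates them. Step 1 keeps three vectors. Step 3 keeps $u_n,u_{n+1},\mu_n,\mu_{n+1}$ and $\lambda_m$. The integers $P_n(1)$ have magnitude at most n, and they are obtained by running (4) at $z=1$ forward and then backward. Lemma A.2 gives the remaining costs. This proves Theorem 3.2. □

### A.3 Proof of Theorem 3.3

For $1\le j\le N$, let $(G_{j,n})_{0\le n\le j}$ be the solution on $[0,j]$ with $G_{j,j}=0$ and $G_{j,j-1}=1$. For $n<j$, the polynomial $G_{j,n}$ has degree $j-1-n$.

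**Lemma A.3 (Response to one error).** *For $0\le n\le j\le N$ with $j\geq1$, we have $\|P_n\|_1\le S$ and $\|G_{j,n}\|_1\le2S^2$.*

*Proof.* The pairs $(0,1)$ and $(1,0)$ are solutions on $[0,1]$. Doubling each of them $\kappa$ times gives two solutions on $[0,N]$. The first is $P$. Call the second $R$; it has $R_0=z^{N-1}$.

Assign to an adjacent pair of polynomials with norms $a\ge b$ the weight $a+b/\varphi$. The weight is monotone in both norms. Doubling replaces the pair by two adjacent pairs, each with norms at most $a+b$ and $a$. Their weights are at most

$$a+b+a/\varphi=\varphi\,(a+b/\varphi).$$

The initial weight is one, so $\|P_n\|_1\le S$ and $\|R_n\|_1\le S$.

The Wronskian $W_j=P_jR_{j-1}-R_jP_{j-1}$ satisfies $W_{j+1}=\beta_jW_j$ and $W_1=R_0$. Hence $W_j=\pm z^{N-1}$. The sequence $n\mapsto P_jR_n-R_jP_n$ is a solution that vanishes at $j$ and equals $W_j$ at $j-1$. Consequently

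$$\pm z^{N-1}G_{j,n}=P_jR_n-R_jP_n.$$

Multiplication by a monomial preserves $\|\cdot\|_1$, and this norm is submultiplicative. The bound follows. □

Suppose that vectors satisfy $e_{n-1}=\beta_n(Ae_n-e_{n+1})+\rho_n$ for $1\le n\le m$. By linearity, for $n\le m$,

$$e_n=G_{m+1,n}(A)e_m-\beta_mG_{m,n}(A)e_{m+1}+\sum_{j=n+1}^mG_{j,n}(A)\rho_j.$$

All these polynomials have degree at most m. Lemma A.3 therefore gives

$$\|e_n\|\le2S^2K\Big(\|e_m\|+\|e_{m+1}\|+\sum_j\|\rho_j\|\Big). \tag{15}$$

*States.* The computed trajectory obeys $\hat x_{t+1}=A\hat x_t+b_t+\epsilon_t$ with $\|\epsilon_t\|\le\varepsilon X$. Thus $\|\hat x_t-x_t\|\le mK\varepsilon X$. Its exact transform $\bar u_n=\hat x_n^\sharp$ is within $SmK\varepsilon X$ of $u_n$. By Proposition 3.1, $\bar u$ satisfies (6) with the additional source $\epsilon_n^\sharp$, whose norm is at most $S\varepsilon X$.

Each sum in Step 1 has at most $S$ nonzero terms. Hence $\hat u-\bar u$ has initial values of norm at most $S\varepsilon X$, and local errors of norm at most $2S\varepsilon X$. Applying (15) gives

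$$\|\hat u_n-u_n\|\le\big[2S^2K(2S+2mS)+SmK\big]\varepsilon X\le9mS^3K\varepsilon X. \tag{16}$$

We have $\|u_n\|\le SX$ and $9mS^2K\varepsilon\le36m^3K\varepsilon\le1$. Therefore $\|\hat u_n\|\le2SX\le4mX$.

*Adjoints.* Put $e_n=f_n(\hat\mu_n-\mu_n)$. Since $\beta_n=f_{n-1}f_n$, equation (7) becomes

$$e_{n-1}=\beta_n(A^\top e_n-e_{n+1})+\rho_n,\qquad\|\rho_n\|_*\le\varepsilon Y,$$

with $e_m=e_{m+1}=0$. The powers of $A^\top$ have the same bound $K$ in the dual norm. By (15),

$$\|\hat\mu_n-\mu_n\|_*\le2mS^2K\varepsilon Y\le\tau Y. \tag{17}$$

Together with $\|\mu_n\|_*\le mY$, this proves both claims about $\hat\mu$.

*Gradient.* Lemma A.2(2) gives $\sum_{n=1}^m\|\mu_n\|_*\le3^\kappa Y/2$. Write

$$\hat\mu_n^\top E\hat u_n-\mu_n^\top Eu_n=\mu_n^\top E(\hat u_n-u_n)+(\hat\mu_n-\mu_n)^\top E\hat u_n.$$

By (8), (16) and (17), the left side of (9) is at most

$$\big(\tfrac92\,3^\kappa+4m\big)\,mS^3K\varepsilon\,XY\|E\|.$$

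Since $3\varphi^3<16$, we have $mS^3\le3^\kappa S^3\le N^4\le16m^4$. The last display is therefore at most $300Km^5\varepsilon XY\|E\|$. □

### A.4 Proof of Proposition 3.4

Because $T$ has a polynomial inverse, $\det T(z)$ is a nonzero constant. Let $\rho=|\det T|^{1/s}$ and $\chi(\omega,z)=\det(\omega I-T(z))$. If $\chi$ did not depend on $z$, the Cayley–Hamilton theorem would express every $T^n$ as a constant linear combination of $I,T,\dots,T^{s-1}$. This contradicts nontriviality.

Remove from $\chi$ every factor $\omega-\omega_0$ with constant $\omega_0\in\mathbb C$. The quotient $\chi_1$ is monic of positive degree in $\omega$, and $\chi_1(\omega_0,\cdot)$ is a nonzero polynomial for every $\omega_0$. The real algebraic set

$$\{(\omega,z):|\omega|=\rho,\ \chi_1(\omega,z)=0\}$$

thus has finite fibers over a circle. Its dimension is at most one, so its projection to the $z$-plane has measure zero.

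For $z$ outside this projection, $T(z)$ has an eigenvalue whose modulus differs from $\rho$. The geometric mean of the moduli is $\rho$, so the ratio $\gamma$ of the largest modulus to the smallest exceeds one. If $z$ is an eigenvalue of $A$, then every eigenvalue of $T(z)$ is an eigenvalue of $T(A)$. Bounding each norm below by the spectral radius completes the proof. □

## B Proofs for Nonlinear Loops

### B.1 Proof of Theorem 4.1

Let $\Gamma=\operatorname{diag}(\gamma_i)$. Define a linear map $\mathcal F_\zeta:(x,r,\pi)\mapsto(x^+,a)$, with $\pi$ a scalar, by

$$a=Vx+Zy+\pi p,\qquad y=\Gamma a+r,\qquad x^+=Wx+Uy+\pi b.$$

This is the original module with its slopes frozen. Applying it, applying its transpose, or forming a pairing costs O(1) module calls. With $r_t=\psi(a_t)$ and $\xi_t=(x_t,r_t,1)$, the true trajectory satisfies $(x_{t+1},a_t)=\mathcal F_\zeta\xi_t$.

Let $\lambda_t$ and $\rho_t$ be the ordinary adjoints of $x_t$ and of the activations $y_t$. The adjoint of $a_t$ is $\sigma'(a_t)\odot\rho_t=\Gamma\rho_t+s_t$, where $s_t=\psi'(a_t)\odot\rho_t$. Put $\eta_t=(\lambda_{t+1},s_t)$. The backward pass through (10) then says that the first two blocks of $\mathcal F_\zeta^\top\eta_t$ are $\lambda_t$ and $\rho_t$. Differentiating the trajectory equation and pairing with $\eta_t$ gives

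$$\langle\lambda_{t+1},dx_{t+1}\rangle+\langle s_t,da_t\rangle=\langle\lambda_t,dx_t\rangle+\langle\rho_t,dr_t\rangle+\langle\eta_t,d\mathcal F_\zeta\,\xi_t\rangle.$$

Since $dr_t=\psi'(a_t)\odot da_t$, the second terms on the two sides cancel. Summing over t and using (5), we obtain

$$\langle\lambda_m,dx_m\rangle=\langle\lambda_0,dx_0\rangle+\sum_{n=1}^m\big\langle(\mu_n,s_n^\flat),\ d\mathcal F_\zeta\,(u_n,r_n^\sharp,P_n(1))\big\rangle. \tag{18}$$

Let $A$ be the block of $\mathcal F_\zeta$ that maps $x$ to $x^+$. Then $x_{t+1}=Ax_t+b_t$ and $\lambda_t=A^\top\lambda_{t+1}+c_t$, where $b_t$ and $c_t$ are fixed linear functions of $(r_t,1)$ and $s_t$. Proposition 3.1 therefore generates $u_n$ and $\mu_n$.

The algorithm makes three sweeps.

1. The forward sweep accumulates $u_m$ and $u_{m+1}$, and records $\psi_i$ and $\psi_i'$ at each event.
2. An ordinary adjoint sweep records $s_{t,i}$ at each event. It needs only the slopes, which equal $\gamma_i$ away from events.
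3. The folded sweep evaluates (18).

Both $r$ and $s$ vanish away from events. By Lemma A.2(1), one scan of the event list forms $r_n^\sharp$ and $s_n^\flat$ in $O(D\log m)$ operations. This gives the stated costs. With $w$ units, we may instead store $r$, $s$ and $\psi'$ densely and use Lemma A.2(3).

For ReLU-type units, one preliminary forward sweep finds the slopes of the last visit. If $m>t_i$, unit i has no event at any visit $t\ge t_i$. If $m\le t_i$, it has at most m events. In both cases it has at most $t_i$ events. □

### B.2 Proof of Theorem 4.2

Implied constants depend only on $K_0$, $C$ and $q$, uniformly for $q$ in compact subsets of $(0,1)$. We first treat one low group. In this subsection, $D$ denotes the total derivative with respect to $(x_0,\zeta)$.

*Linearizing the tail.* We have $\|(I-A)^{-1}\|\le K_0/(1-q)$. By the implicit function theorem, $e$ and $A$ are locally differentiable functions of $\zeta$, with bounded derivatives at the given point. Put $\delta_t=x_t-e$ and

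$$Q(\delta,\zeta)=\mathcal L(e+\delta,\zeta)-e-A\delta=\int_0^1(1-v)\,D_x^2\mathcal L(e+v\delta,\zeta)[\delta,\delta]\,dv.$$

At $\delta=\delta_t$, both $Q$ and $D_\zeta Q$ are $O(q^{2t})$, and $D_\delta Q=O(q^t)$.

The norm $|v|=\sup_tq^{-t}\|A^tv\|$ satisfies $\|v\|\le|v|\le K_0\|v\|$ and $|Av|\le q|v|$. Differentiating $\delta_{t+1}=A\delta_t+Q(\delta_t,\zeta)$ gives

$$|D\delta_{t+1}|\le\big(q+O(q^t)\big)|D\delta_t|+O(q^t).$$

Divide by $q^{t+1}$ and use $\prod_t(1+O(q^t))=O(1)$. This yields $\|D\delta_t\|=O((t+1)q^t)$.

Let $j=m-k$ and $\Phi=e+A^j(x_k-e)$. Then

$$x_m-\Phi=\sum_{t=k}^{m-1}A^{m-1-t}Q(\delta_t,\zeta).$$

Since $\|D(A^i)\|=O(iq^i)$, the derivative of the t-th term is $O(mq^{m+t})$. Therefore

$$\|Dx_m-D\Phi\|=O(mq^{m+k}). \tag{19}$$

*Differentiating $\Phi$.* For an incoming adjoint $\lambda$, set

$$\nu=(A^\top)^j\lambda,\qquad\mathcal G=\sum_{t<j}(A^\top)^{j-1-t}\lambda\,(A^t\delta_k)^\top.$$

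Let $(\omega_x,\omega_\zeta)$ be the gradient of $\langle\mathcal G,D_x\mathcal L(x,\zeta)\rangle$ at $(e,\zeta)$, with $\mathcal G$ held fixed. The chain rule gives

$$\langle\lambda,d\Phi\rangle=\langle\nu,dx_k\rangle+\langle\omega_\zeta,d\zeta\rangle+\Big\langle\lambda-\nu+\omega_x,\ \sum_{t\ge0}A^tD_\zeta\mathcal L(e,\zeta)\,d\zeta\Big\rangle. \tag{20}$$

The backward rule evaluates (20) with $e$ replaced by $x_{2m}$ and with the series cut after 2m terms. A folded pass of depth j computes $\nu$, $\omega_x$ and $\omega_\zeta$, and each of its pairings is a Hessian–vector product. The series is summed by repeated transposed products. The term $\langle\nu,dx_k\rangle$ is differentiated exactly by recomputing each of the first k states from $x_0$. The total cost is O(1) vectors and $O(m+k^2)$ calls.

*Effect of the replacement.* The matrix $\bar A=D_x\mathcal L(x_{2m},\zeta)$ differs from $A$ by $O(q^{2m})$, so $|\bar A|\le q+O(q^{2m})$. For $t\le2m$, it follows that

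$$\|\bar A^t\|=O(q^t),\qquad\|\bar A^t-A^t\|=O(tq^{t+2m}).$$

Take $\|\lambda\|=1$. The matrix $\mathcal G$ has nuclear norm $O(jq^j)$, and it changes by $O(j^2q^{j+2m})$ in that norm. The vector $\nu$, the series, and the first two derivatives of $\mathcal L$ are bounded and change by $O(q^{2m})$. Finally, $\|Dx_k\|=O(1)$. The functional (20) thus changes by $O(q^{2m})$, which is absorbed in (19).

*The hierarchical loop.* Store the true states at the O(C) group boundaries. Backpropagate exactly through the other modules, and use the rule above in each low group. The rule is linear in $\lambda$ and differs from the exact transposed Jacobian by $O(mq^{m+k})$ in operator norm. All exact Jacobians are bounded, and there are O(C) factors. This proves (11) for each sample, and hence for the mean. The last claim of the theorem follows from the Cauchy–Schwarz inequality. □

### B.3 Proof of Corollary 4.3

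The low map of the normalized model is $l\mapsto B(l+h)/\|B(l+h)\|$ in the plane. The limiting loss has a three-dimensional critical manifold $\mathcal M\subset\mathbb R^8$. Write $\Delta=\operatorname{dist}(\theta,\mathcal M)$. We use three facts proved by Anonymous (2027, Appendices A.3 and A.4) on their fixed neighborhood, where $\alpha_0,\alpha_1,\alpha_2$ are positive constants.

1. In angle coordinates, the low map contracts with ratio $q(\Delta)=\frac12+\alpha_0\Delta\le q_*<1$. The angle between the low and high states is bounded away from $\pi$, and the weight matrices are bounded and uniformly invertible.
2. $\|g_{\mathrm F,m}\|\ge\alpha_1\Delta-\alpha_2\,m\,q(\Delta)^m$. This combines their equations (18) and (24).
3. The third derivatives of the depth-m loss are bounded uniformly in m. On the chosen patch of $\mathcal M$, its Hessian converges uniformly to a limit whose normal restriction $H_N$ is uniformly invertible.

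By the first fact, $\langle l+h,h\rangle$ is bounded below on the segments $[e,x_t]$, so the derivative bounds of Assumption 2.1 hold. The Jacobian $A$ maps the plane into the tangent line at $e$, and it acts on that line as the angular derivative. Assumption 2.1 therefore holds with $q=q(\Delta)$ and a uniform $K_0$.

Suppose the alignment is nonpositive. Theorem 4.2 gives $\|g_{\mathrm F,m}\|=O(m\,q(\Delta)^{m+k})$. The second fact then gives $\Delta=O(mq_*^m)$, so $\Delta\le m^{-2}$ for large m. It follows that $q(\Delta)^{m+k}=O(2^{-m-k})$, and hence

$$\|g_{\mathrm F,m}\|=O(m2^{-m-k}).$$

By the third fact, on each normal ball of radius $m^{-2}$, the normal component of $g_{\mathrm F,m}$ has derivative $H_N+o(1)$. This component is therefore bi-Lipschitz on the ball, with uniform constants. The points of nonpositive alignment in each five-dimensional normal fiber thus form a set of diameter $O(m2^{-m-k})$. Integrating over the compact patch against the bounded density gives probability $O((m2^{-m-k})^5)$. □
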